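# A SHORT PROOF OF THE ERROR BOUND FOR DEGENERATE CONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of He and Sun for an inclusion $g(x)\in K$ in Banach spaces, where $K$ is a closed convex cone and a uniform second-order regularity condition replaces Robinson's constraint qualification. Ekeland's principle is applied once, to the residual itself. The argument covers their general and refined theorems together, needs neither Lipschitz continuity of $g'$ nor localizability of $K$, and gives an explicit constant. The projected derivative is assumed to be B-differentiable at the reference point. This is the form of directional differentiability used in the original proof, and we show that in infinite dimensions the theorem is false if only convergence along each ray is assumed.

**Key words.** cone inclusions, error bounds, 2-regularity, Ekeland's variational principle.

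## 1. Introduction.

We are concerned with the distance to the solution set $M$ of the inclusion

$$g(x)\in K. \tag{1.1}$$

Here $K$ is a closed convex cone in a Banach space $\mathbb E$, and $g$ is a continuously differentiable mapping into $\mathbb E$, defined near a point $\bar x\in M$ of a Banach space $X$. A local error bound is an estimate

$$\operatorname{dist}(x,M)\le c\,e(x)\quad\text{for all $x$ near }\bar x, \tag{1.2}$$

in which the residual $e$ can be computed from the data.

In the regular case one may take $e(x)=\operatorname{dist}(g(x),K)$. This goes back to Lyusternik [13] and Graves [8] for equations and to Robinson [17] for cones. For degenerate equations, Tret'yakov [19] and Avakov [2] introduced regularity conditions involving higher derivatives; see the survey [4]. Izmailov and Solodov [12] obtained an error bound for 2-regular equations with a Lipschitzian derivative. He and Sun [9, Theorem 3.3] extended it to (1.1), with the residual

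$$e(x)=\operatorname{dist}(Qg(x),K)+\frac{\|Pg(x)\|}{\|x-\bar x\|}. \tag{1.3}$$

Here $Q$ projects onto the closed span of $K$ and the range of $g'(\bar x)$, and $P=I-Q$. In a separate theorem [9, Theorem 4.5] they treated polyhedral cones that split along $P$ and $Q$.

The proof in [9] divides the points $x$ into two classes according to the direction of $x-\bar x$. For the harder class it freezes a linear model at $x$ and builds a set-valued mapping on a ball of radius proportional to $\|x-\bar x\|$. It then checks the hypotheses of Nadler's fixed point theorem [14], using Robinson's estimates for convex processes [16] and a uniform two-point expansion modelled on [12]. One can replace the fixed point theorem by the Lyusternik–Graves iteration, but the two classes, the shrinking ball and the uniform approximation on that ball remain.

Our aim is a proof that uses none of these. Ekeland's principle gives a point $u$ within distance $c\,e(x)$ of $x$ that minimizes $e+c^{-1}\|\cdot-u\|$. Comparing $u$ with $\bar x$ shows that $u-\bar x$ is a direction in which regularity has been assumed. Comparing $u$ with the points just beyond it in a Newton direction then shows that $e(u)=0$. The linear model is used only at $u$, which is why $g'$ need not be Lipschitzian. The only tool besides calculus is Ekeland's principle, and we include its short proof. As in the proof in [9], directional differentiability of $Pg'$ is understood in the uniform sense; see Remark 2.1.

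Deriving error bounds from Ekeland's principle [6] is a standard method, developed by Ioffe [10] and, in terms of slopes, by Azé and Corvellec [3], among others. Comparing the Ekeland point with a solution is also a known device; see Cuong and Kruger [5, Proposition 3.1]. Residuals divided by a power of $\|x-\bar x\|$ are central to Gfrerer's theory of metric pseudo-subregularity [7], which is close in spirit to this note. Related work includes slope criteria for directional Hölder regularity [15], 2-regularity relative to convex sets [1], and recent covering theorems [11]. What we add is the observation that, for the weighted residual (1.3), the comparison with $\bar x$ both selects the admissible directions and controls the variation of the denominator.

Section 2 fixes the terminology and recalls Ekeland's principle. Section 3 contains the proof, and Section 4 reads off the refined theorem of [9]. The examples in Section 5 concern the hypotheses and the constant.

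## 2. Preliminaries.

The closed ball with centre $x$ and radius $r$ is denoted by $\mathbb B(x;r)$. A *projector* is a bounded linear operator $P$ with $P^2=P$. For $y\in K$, the radial cone is $\mathcal R_K(y)=\bigcup_{s\ge0}s(K-y)$, and its closure is the tangent cone $T_K(y)$. The infimum of the empty set is $+\infty$, and the supremum of an empty set of nonnegative numbers is $0$.

For a bounded linear operator $G:X\to\mathbb E$, the norm of the inverse of $z\mapsto Gz-K$ is

$$\|(G-K)^{-1}\|:=\sup_{\|w\|=1}\ \inf\{\|z\|: w\in Gz-K\}.$$

When this number is finite,

$$\inf\{\|z\|: y+Gz\in K\}\le\|(G-K)^{-1}\|\operatorname{dist}(y,K)\quad\text{for all }y\in\mathbb E. \tag{2.1}$$

Indeed, if $k\in K$ and $k-y\in Gz-K$, then $y+Gz\in k+K\subset K$. So (2.1) follows by homogeneity, on taking $w=k-y$ and the infimum over $k$.

**DEFINITION 2.1.** *A mapping $F$ between normed spaces is* B-differentiable *at $\bar x$ if the directional derivative $F'(\bar x;w)$ exists for every $w$ and*

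$$\|F(\bar x+w)-F(\bar x)-F'(\bar x;w)\|=o(\|w\|)\quad\text{as }w\to0 .$$

**REMARK 2.1.** In [9], $Pg'$ is said to be "directionally differentiable". If $X$ is finite dimensional and $g'$ is Lipschitzian, this is equivalent to B-differentiability [18]: the difference quotients are equi-Lipschitzian on the compact unit sphere, so they converge uniformly. For general $X$, the proof in [9] relies on B-differentiability, which follows from its inequality (3.6) on setting $\xi_2=0$ and letting $\xi_1\to0$. Example 5.1 shows that the theorem is false under the weaker, ray-by-ray reading. We therefore use Definition 2.1 when quoting [9].

**LEMMA 2.2** (Ekeland [6]). *Let $D\subset X$ be closed, let $f:D\to[0,\infty)$ be continuous, and let $x\in D$. Then there is $u\in D$ such that*

$$\|u-x\|\le f(x)\qquad\text{and}\qquad f(u)\le f(v)+\|v-u\|\quad\text{for all }v\in D.$$

*Proof.* We recall the usual argument. The set $S(w)=\{v\in D: f(v)+\|v-w\|\le f(w)\}$ is closed and contains $w$, and $S(v)\subset S(w)$ whenever $v\in S(w)$. Put $x_0=x$ and choose $x_{n+1}\in S(x_n)$ with $f(x_{n+1})\le\inf_{S(x_n)}f+2^{-n}$. Then $S(x_{n+1})\subset\mathbb B(x_{n+1};2^{-n})$, so the nested sets $S(x_n)$ have exactly one common point $u$. The two assertions follow from $u\in S(x)$ and $S(u)=\{u\}$. □

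## 3. The general case.

From now on $X$ and $\mathbb E$ are Banach spaces and $K\subset\mathbb E$ is a closed convex cone. The mapping $g$ is continuously Fréchet differentiable near $\bar x$, and $g(\bar x)\in K$. Given a projector $P$ in $\mathbb E$, we write

$$Q=I-P,\qquad \mathcal T=T_K(g(\bar x)),\qquad A=g'(\bar x),\qquad B(h)=(Pg')'(\bar x;h),\qquad G(h)=A+B(h).$$

For $\nu>0$, the set of almost critical directions is

$$\mathbb T_\nu=\{h\in X:\ \operatorname{dist}(Ah,Q\mathcal T)\le\nu,\ \ \operatorname{dist}(B(h)h,P\mathcal T)\le\nu\}.$$

The residual is defined by $e(\bar x)=0$ and

$$e(x)=\varphi(x)+\frac{\psi(x)}{\|x-\bar x\|}\quad(x\ne\bar x),$$

where $\varphi(x)=\operatorname{dist}(Qg(x),QK)$ and $\psi(x)=\operatorname{dist}(Pg(x),PK)$. The theorem of He and Sun is the case $PK=\{0\}$ of the following statement. Allowing $PK\neq\{0\}$ does not lengthen the proof.

**THEOREM 3.1.** *In the setting above, assume that*

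(i) *$PA=0$, $PK\subset K$ and $QK\subset K$;*

(ii) *$Pg'$ is B-differentiable at $\bar x$;*

(iii) *for some $\nu>0$, $\ C:=\sup\{\|(G(h)-K)^{-1}\|: h\in\mathbb T_\nu,\ \|h\|=1\}<\infty$.*

*Then for every $c>2\max\{C,1/\nu\}$ there is $\delta>0$ such that*

$$\operatorname{dist}(x,M)\le c\,e(x)\quad\text{for all }x\in\mathbb B(\bar x;\delta).$$

*Proof.* We may take $\bar x=0$. By (i), $K=QK+PK$, and the cones $QK=K\cap\ker P$ and $PK=K\cap\ker Q$ are closed. Hence $e(x)=0$ exactly when $x\in M$. The function $e$ is continuous. At $0$ this holds because $PA=0$ gives $\psi(x)\le\|Pg(x)-Pg(0)\|=o(\|x\|)$.

Choose $\varepsilon>0$ with

$$2/c+\varepsilon\le\nu\qquad\text{and}\qquad(2/c+2\varepsilon)(C+\varepsilon)<1. \tag{3.1}$$

By (i), (ii) and the continuity of $g'$, there is $r>0$ such that

$$\|Qg'(th)-A\|\le\varepsilon,\qquad\|Pg'(th)-tB(h)\|\le\varepsilon t\qquad(\|h\|=1,\ 0<t\le r). \tag{3.2}$$

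Let $x$ be so close to $0$ that $\|x\|+c\,e(x)<r$. Lemma 2.2, applied to $c\,e$ on $\mathbb B(0;r)$, gives a point $u$ with $\|u-x\|\le c\,e(x)$, hence $\|u\|<r$, and

$$e(u)\le e(v)+\|v-u\|/c\quad\text{for all }v\in\mathbb B(0;r). \tag{3.3}$$

It suffices to show that $e(u)=0$. Suppose that $e(u)>0$, and write $u=th$ with $t>0$ and $\|h\|=1$.

*First take $v=0$ in (3.3).* This gives $e(u)\le t/c$, so

$$\varphi(u)\le t/c,\qquad\psi(u)\le t^2/c. \tag{3.4}$$

Integrating (3.2) along the segment from $0$ to $u$, we get

$$\|Q(g(u)-g(0))-tAh\|\le\varepsilon t,\qquad\Big\|P(g(u)-g(0))-\frac{t^2}{2}B(h)h\Big\|\le\frac{\varepsilon t^2}{2}.$$

Since $K-g(0)$ lies in the cone $\mathcal T$, these estimates and (3.4) yield

$$\operatorname{dist}(Ah,Q\mathcal T)\le1/c+\varepsilon,\qquad\operatorname{dist}(B(h)h,P\mathcal T)\le2/c+\varepsilon .$$

Thus $h\in\mathbb T_\nu$.

The point $y=Qg(u)+Pg(u)/t$ satisfies $\operatorname{dist}(y,K)\le e(u)$. By (iii) and (2.1), there is $z$ with $\|z\|\le(C+\varepsilon)e(u)$ and $y+G(h)z\in K$. Apply $Q$ and $tP$ to this inclusion. Since $PA=0$ and $QB(h)=0$, we obtain

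$$Qg(u)+Az\in QK,\qquad Pg(u)+tB(h)z\in PK. \tag{3.5}$$

*Now take $v=u+sz$ in (3.3), with $s\downarrow0$.* Differentiability at $u$ gives

$$\begin{aligned}
Qg(v)&=(1-s)Qg(u)+s\,[Qg(u)+Az]+s\,(Qg'(u)-A)z+o(s),\\
Pg(v)&=(1-s)Pg(u)+s\,[Pg(u)+tB(h)z]+s\,(Pg'(u)-tB(h))z+o(s).
\end{aligned}$$

By (3.5), the square brackets lie in the convex cones $QK$ and $PK$. So (3.2) gives

$$\varphi(v)\le(1-s)\varphi(u)+s\varepsilon\|z\|+o(s),\qquad\psi(v)\le(1-s)\psi(u)+s\varepsilon t\|z\|+o(s).$$

Also $1/\|v\|\le1/t+s\|z\|/t^2+o(s)$, and $\psi(u)/t^2\le1/c$ by (3.4). Therefore

$$e(v)\le(1-s)e(u)+s\,(1/c+2\varepsilon)\|z\|+o(s).$$

Insert this in (3.3), cancel $e(u)$, divide by $s$ and let $s\downarrow0$. By (3.1),

$$e(u)\le(2/c+2\varepsilon)\|z\|\le(2/c+2\varepsilon)(C+\varepsilon)\,e(u)<e(u),$$

a contradiction. □

We now specialize to the main theorem of [9].

**COROLLARY 3.2** (He and Sun [9, Theorem 3.3]). *Let $Y$ be the closed span of $g'(\bar x)X-\mathcal R_K(g(\bar x))$, and let $P$ be a projector with kernel $Y$. Assume that $Pg'$ is B-differentiable at $\bar x$ and that, for some $\nu>0$,*

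$$C:=\sup\{\|(G(h)-K)^{-1}\|:\ \|h\|=1,\ \operatorname{dist}(Ah,\mathcal T)\le\nu,\ \|B(h)h\|\le\nu\}<\infty .$$

*Then for every $c>2\max\{C,1/\nu\}$ and all $x$ near $\bar x$,*

$$\operatorname{dist}(x,M)\le c\left[\operatorname{dist}(Qg(x),K)+\frac{\|Pg(x)\|}{\|x-\bar x\|}\right],$$

*where the quotient is read as $0$ at $x=\bar x$.*

*Proof.* We have $AX\subset Y$ and $K\subset\mathcal T\subset Y$. Hence $PA=0$, $QK=K$, $Q\mathcal T=\mathcal T$ and $PK=P\mathcal T=\{0\}$, and Theorem 3.1 applies. □

**REMARK 3.1.** The statement in [9] has two further hypotheses. One is that $g'$ is Lipschitzian near $\bar x$. The other is that $K$ is *localizable* at $g(\bar x)$, meaning that the distance functions of $K-g(\bar x)$ and $\mathcal T$ agree near the origin. The proof above uses only the inclusion $K-g(\bar x)\subset\mathcal T$, which always holds.

## 4. The refined cases.

A degenerate system of inequalities may have $Y=\mathbb E$ in Corollary 3.2, and then no second-order information is used. For this reason He and Sun prove a second theorem, for polyhedral cones in $\mathbb R^m$, in which $Y$ need not contain $K$. It is also a special case of Theorem 3.1, and neither polyhedrality nor finite dimension is needed. Below, $\|G(h)^{-1}\|$ stands for $\|(G(h)-\{0\})^{-1}\|$.

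**COROLLARY 4.1** (cf. [9, Theorem 4.5]). *Let $P$ be a projector whose kernel contains $g'(\bar x)X$ and which satisfies $PK+QK=K$. Assume that $Pg'$ is B-differentiable at $\bar x$ and that, for some $\nu>0$,*

$$C':=\sup\{\|G(h)^{-1}\|:h\in\mathbb T_\nu,\ \|h\|=1\}<\infty .$$

*Then for every $c>2\max\{C',1/\nu\}$ and all $x\ne\bar x$ near $\bar x$,*

$$\operatorname{dist}(x,M)\le c\,e(x)\le c\left[\operatorname{dist}\big(Q(g(x)-g(\bar x)),QK\big)+\frac{\operatorname{dist}\big(P(g(x)-g(\bar x)),PK\big)}{\|x-\bar x\|}\right].$$

*Proof.* Because $0\in K$, the identity $PK+QK=K$ implies $PK\subset K$ and $QK\subset K$. For the same reason, $\|(G(h)-K)^{-1}\|\le\|G(h)^{-1}\|$. Theorem 3.1 now gives the first inequality. The second follows from $g(\bar x)+K\subset K$. □

**REMARK 4.1.** For finite-dimensional $X$, [9, Theorem 3.4 and Corollary 4.6] replace the uniform bound on the inverses by surjectivity in each critical direction. Those results are deduced there from the two theorems proved above by a compactness argument, which we leave unchanged.

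## 5. Examples.

The first example justifies the reading of directional differentiability adopted in Remark 2.1.

**EXAMPLE 5.1.** Let $X=\ell^2$ with orthonormal basis $(b_n)_{n\ge1}$, and let $\mathbb E=\mathbb R$, $K=\{0\}$ and $\bar x=0$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$. Put

$$g(x)=\|x\|^2\Big(1-\sum_{n\ge1}\big(1-\tfrac1n\big)\,\chi(\|2^nx-b_n\|^2)\Big).$$

The $n$th summand vanishes outside $D_n=\mathbb B(2^{-n}b_n;2^{-n}/4)$. On $D_n$ we have $\frac34\le2^n\|x\|\le\frac54$, so these balls are disjoint and accumulate only at $0$. It follows that $0<g(x)\le\|x\|^2$ for $x\ne0$, so $M=\{0\}$ and $g'(0)=0$. On $D_n$, the $j$th derivative of the $n$th summand is $O(\|x\|^{-j})$ for $j=1,2$, uniformly in $n$. Hence $\|g'(x)\|=O(\|x\|)$ and $g''$ is bounded on $X\setminus\{0\}$, so $g'$ is Lipschitzian.

If the ray generated by a unit vector $h$ meets $D_n$, then $\langle h,b_n\rangle\ge3/5$. This happens for only finitely many $n$, so $g'(th)=2t\langle h,\cdot\rangle$ for all small $t>0$. Thus $g'$ has a derivative at $0$ along every ray. We have $P=I$ and $G(h)=2\langle h,\cdot\rangle$, so $\|(G(h)-K)^{-1}\|=1/2$ for every unit vector $h$. Also $K$ is localizable.

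Every hypothesis of [9, Theorem 3.3] therefore holds under the ray-by-ray reading. Yet at $x_n=2^{-n}b_n$ we have $\operatorname{dist}(x_n,M)=2^{-n}$ and $e(x_n)=2^{-n}/n$, so (1.2) fails.

The next example shows that neither factor $2$ in the condition $c>\max\{2C,2/\nu\}$ can be reduced.

**EXAMPLE 5.2.** Let $X=\mathbb E=\mathbb R$, $g(x)=x^2$, $K=\{0\}$, $\bar x=0$ and $P=I$. Then $e(x)=|x|=\operatorname{dist}(x,M)$, so the best constant in (1.2) is $1$. For $\nu<2$, the set $\mathbb T_\nu$ contains no unit vector, so $C=0$, while $2/\nu\to1$ as $\nu\uparrow2$. For $\nu\ge2$, we have $2C=1$, while $2/\nu\to0$ as $\nu\to\infty$.

Finally, Corollary 3.2 applies to problems that satisfy neither of the hypotheses in Remark 3.1.

**EXAMPLE 5.3.** Let $L\subset\mathbb R^3$ be the second-order cone, let $a\neq0$ be a boundary point of $L$, and let $K=L\times\{0\}\subset\mathbb R^4$. With Euclidean norms, define

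$$g(\xi,\eta)=\big(\xi+(1+|\eta_1|^{3/2})a,\ \ \|\xi\|^2+\eta_1\eta_2\big),\qquad(\xi,\eta)\in\mathbb R^3\times\mathbb R^2,$$

and let $\bar x=0$. Then $g'$ is not Lipschitzian near $0$. The boundary of $L$ is curved at $a$, so $K$ is not localizable at $g(0)=(a,0)$.

Let $P$ be the projector onto the last coordinate. Then $Pg'$ is linear, and for $h=(p,q)$,

$$G(h)(\xi,\eta)=\big(\xi,\ 2\langle p,\xi\rangle+q_2\eta_1+q_1\eta_2\big).$$

If $\|h\|=1$ and $\|B(h)h\|=2\big|\|p\|^2+q_1q_2\big|\le1/2$, then $\|q\|^2\ge1/2$. For such $h$, the operators $G(h)$ have uniformly bounded right inverses. Hence Corollary 3.2 applies with $\nu=1/2$.
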